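# When one firing-rate curve determines the structure of a nonlinear spiking network

Claude

*Autonomous unpublished manuscript*

## Abstract

In networks of nonlinear spiking neurons, correlations feed back on firing rates. Rates therefore depend on features of the connectivity that mean-field theory ignores, and the loop expansion of Ocker, Josić, Shea-Brown and Buice computes this dependence order by order. We ask how much of the connectivity the rate contains, and how many loops are needed to reveal it. We consider strongly connected networks of identical neurons that share a constant drive and one generic synaptic filter. Suppose that the transfer function is smooth and bounded, with bounded derivatives, and that neither it nor any derivative vanishes at the drive. We prove that the exact curve of mean rate against coupling strength, near zero coupling, determines the number of neurons and every synaptic weight up to relabeling. The rate may be that of the population or of a single neuron. For $N$ neurons, $200N^2$ loops suffice, and an explicit family of ring networks requires $N^2/4-O(N)$. A quadratic nonlinearity distinguishes all such networks with invertible weight matrices, but no polynomial nonlinearity has a loop expansion that distinguishes all of them.

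## Introduction

Theories of recurrent networks usually start from connectivity and predict activity. For linear spiking models, the predictions are sums over small subgraphs, or motifs. Chains of synapses set firing rates, and branching motifs set correlations [1–3]. The mean rate carries little information in these theories. If all neurons receive the same drive and the same total synaptic weight, it does not depend on how the synapses are arranged.

Ocker et al. [4] showed that nonlinear transfer functions change this. Their diagrammatic expansion, developed further by Kordovan and Rotter [5], corrects the mean-field rate by diagrams with loops, and each loop order brings in new motifs. They tested the first correction on curves of mean rate against synaptic strength. This suggests a converse question. Can two differently wired networks have the same curve? If they cannot, how far into the loop expansion must one go to see the difference?

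Existing ways of recovering connectivity use much richer data. Covariance methods require spike trains from the neurons whose connections are sought [6, 7]. Uniqueness theorems for rate networks use responses to arbitrary time-varying inputs, and assume that different neurons receive different inputs [8]. Here we have a single time-averaged number at each coupling strength.

The counts of *all* motifs are known to determine a graph [9, 10], but a rate curve does not supply those counts. It involves only acyclic motifs that converge on one spike. At each order it adds them into one coefficient, where differences can cancel.

We overcome these obstacles for strongly connected networks of identical neurons with a generic synaptic filter, and make three points. First, if no derivative of the transfer function vanishes, the curve determines the wiring. This holds for weights of either sign and for networks with any amount of symmetry. Second, the number of loops needed in the worst case grows as the square of the network size. Third, linear, polynomial and non-polynomial neurons retain different amounts of structure. We state the results first and give the proofs in Materials and Methods.

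## Results

## A motif expansion for the mean firing rate

We use the model of [4] with a common transfer function $\phi$, drive $\lambda$ and filter $g$. Neuron $i$ spikes with conditional intensity

$$
r_i(t)=\phi\Big(\lambda+\epsilon\sum_j W_{ij}\int_{-\infty}^{t-}g(t-s)\,dN_j(s)\Big). \tag{1}
$$

Here $W$ is a real square matrix and $\epsilon$ scales all synapses together. The filter is bounded, integrable and zero at negative times.

Throughout, $\phi$ is nonnegative and smooth, and it and each of its derivatives are bounded. The process then has a unique stationary law whenever $|\epsilon|\,\|\phi'\|_\infty\|g\|_1$ times the spectral radius of $(|W_{ij}|)$ is less than one [11]. Only the derivatives of $\phi$ at $\lambda$ will matter. The exponential and threshold-quadratic neurons of [4] are therefore covered once they are smoothed and saturated away from $\lambda$.

We observe

$$
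R(\epsilon)=\sum_i c_i\,\langle r_i\rangle,\qquad c_i\ge0,\quad c\neq0 .
$$

The readout $c$ can select the whole population, its excitatory part or one neuron. A *network* is a pair $(W,c)$. It is *strongly connected* if, for all $i$ and $j$, a nonempty chain of nonzero synapses leads from $j$ to $i$. Two networks have the *same wiring* if their weight matrices agree after relabeling the neurons. Networks being compared may have different sizes and readouts.

As a first example, place $N\ge7$ neurons on a ring and read out their average rate. In one network, neuron $i$ receives unit weights from $i-1$ and $i-2$. In another, it receives them from $i-1$ and $i-3$. Their mean-field rates agree, but only the first contains feedforward triangles. For the alpha filter $\alpha(t)=te^{-t/\tau}/\tau^2$, the expansion below gives

$$
R(\epsilon)-R'(\epsilon)=\frac{\phi(\lambda)\phi'(\lambda)\phi''(\lambda)}{8\tau}\,\epsilon^3+O(\epsilon^4).
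$$

Here and below, a prime on $R$, $W$, $c$ or $\mu$ refers to the second network.

### Each diagram separates neurons, time course and wiring

A *motif* $F$ is a finite directed acyclic multigraph with exactly one sink, its root $o$. If it has $e(F)$ edges and $v(F)$ vertices, it has $\ell(F)=e(F)-v(F)+1$ loops. Write $d(a)$ for the in-degree of vertex $a$, and define

$$
\Phi_F=\prod_a\phi^{(d(a))}(\lambda),\qquad
I_F(g)=\int\prod_{b\to a}g(t_a-t_b)\prod_{a\ne o}dt_a,\qquad
\mu_F=\sum_f c_{f(o)}\prod_{b\to a}W_{f(a)f(b)} .
$$

We set $t_o=0$, and $f$ ranges over all maps from vertices to neurons. We call $I_F$ the *amplitude* of the motif and $\mu_F$ its *count*. Let $\sigma_F$ be the number of automorphisms of $F$, including permutations of parallel edges.

**Proposition.** *For every $M$, as $\epsilon\to0$,*

$$
R(\epsilon)=\sum_{e(F)\le M}\epsilon^{e(F)}\,\frac{\Phi_F}{\sigma_F}\,I_F(g)\,\mu_F+O(|\epsilon|^{M+1}), \tag{2}
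$$

*where the sum runs over isomorphism classes of motifs.*

This is the expansion of [4] before resummation, with a remainder bound. Their mean-field rates and propagators sum attached trees and chains, which add no loops. We therefore define the *$L$-loop approximation* as the formal power series containing all terms with $\ell(F)\le L$. It contains motifs of unbounded size, and for $L=0$ it is mean-field theory.

### Generic synaptic filters

Let $\mathbb K$ be the countable field generated by the numbers $\phi^{(k)}(\lambda)$, $k\ge0$. We call $g$ *generic* if every polynomial relation over $\mathbb K$ among the numbers $I_F(g)$ holds for all filters. This condition does not involve the network.

The non-generic filters form a countable union of closed nowhere dense sets in each of the following families:

- all filters in $L^1\cap L^\infty$;
- the nonnegative filters;
- alpha functions with distributed transmission delays, $g=\alpha*\rho$, parametrized by $0\le\rho\in L^1(0,\infty)$.

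Normalizing a generic filter to unit integral only rescales $\epsilon$, so our conclusions also hold after normalization.

## How much structure the firing rate retains

### 1. One curve determines the wiring

**Theorem 1.** *Suppose that $\phi^{(k)}(\lambda)\ne0$ for every $k\ge0$ and that $g$ is generic. Let two strongly connected networks have at most $N$ neurons and different wiring. Then*

$$
R(\epsilon)-R'(\epsilon)=A\epsilon^m+O(|\epsilon|^{m+1})
$$

*for some $A\neq0$ and $m\le200N^2$. In particular, their $L$-loop approximations differ for every $L\ge200N^2$.*

The same filter works for all network sizes and all real weights, including weights chosen with knowledge of the filter. For any finite list of differently wired, strongly connected networks, the exact rate at one sufficiently small nonzero coupling identifies the network.

The proof has three steps. We find motifs that can be reconstructed from the constraints on their edge delays. We then show that a difference in the counts of such motifs can cancel at no more than $2N^2+2N$ orders of Eq. (2). Finally, we construct distinguishing motifs at more orders than that.

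### 2. Quadratically many loops can be necessary

Take coprime integers $p,q\ge2$, and arrange $N=p+q$ neurons on two rings, $\mathbb Z_p$ and $\mathbb Z_q$. Set

$$
W^\theta_{ij}=2+N\delta_{ij}+B_{ij},\qquad
B_{xy}=B_{yx}=\cos\Big(\frac{2\pi x}{p}-\frac{2\pi y}{q}+\theta\Big) \tag{3}
$$

for $x\in\mathbb Z_p$ and $y\in\mathbb Z_q$, with $B=0$ within each ring. These matrices are positive, symmetric and invertible. We read out the population average.

**Theorem 2.**

*(a) The networks $W^\theta$, $0\le\theta\le\pi/(pq)$, have pairwise different wiring. For every $\phi$, $\lambda$ and $g$, their $L$-loop approximations coincide whenever $L<(p-1)(q-1)$.*

*(b) Under the assumptions of Theorem 1, if all weights of both networks are $0$ or $1$, their $L$-loop approximations differ for every $L\ge3N\log_2N+22N$.*

Taking $q=p+1$ shows that, in the setting of Theorem 1, the worst-case number of loops lies between $N^2/4-O(N)$ and $200N^2$. The simulations in [4] have 240 neurons. At that size, rings of 119 and 121 neurons conceal their relative phase from every diagram with fewer than 14,160 loops. Part (b) shows that identical synapses cannot conceal structure to such high order as $N$ grows.

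### 3. Dependence on the single-neuron nonlinearity

For a locally quadratic transfer function, only motifs with in-degrees at most two contribute. These suffice for invertible weight matrices.

**Theorem 3.**

*(a) Suppose that $\phi(\lambda)\phi'(\lambda)\phi''(\lambda)\ne0$ and that $g$ is generic. Let two strongly connected networks have at most $N$ neurons, invertible weight matrices and different wiring. Then their expansions (2) differ, and so do their $L$-loop approximations for every $L\ge200N^2$.*

*(b) If $\phi$ is a polynomial near $\lambda$, there are strongly connected networks with different wiring whose expansions agree term by term for every filter. If $\phi$ is affine near $\lambda$, their weight matrices can be chosen invertible.*

For a transfer function that is analytic on an interval, the theorems give the following classification. It holds for strongly connected networks and a generic filter, at all but countably many drives in that interval.

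| Transfer function | Expansion distinguishes all invertible wirings | Expansion distinguishes all wirings |
|---|---|---|
| Affine | no | no |
| Polynomial of degree at least two | yes | no |
| Non-polynomial | yes | yes |

## Discussion

The one-loop correction of [4] adds a particular dependence on connectivity to the mean-field rate. Under the assumptions of Theorem 1, successive corrections add such dependence until the wiring is determined. This happens even in networks whose neurons all have the same mean-field rate, where the additional information comes entirely from spiking fluctuations.

### Limits of identifiability

Our results concern exact rates. They do not give a practical estimator, and the ring networks show that two curves can be extremely close at weak coupling. Some connectivity assumption is also needed, since two disjoint copies of a network have the same average rate as one copy.

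The pure alpha filter is not generic, and we do not know whether Theorem 1 holds for it. For a fixed pair of networks as in that theorem, an open dense set of filters separates the curves, because the coefficient that differs is a nonzero continuous polynomial in $g$. We have not optimized the constant 200.

### Relationship to earlier work

Motif counts are weighted homomorphism numbers. Lovász proved that these determine a graph [9], and the theorem extends to arbitrary edge weights [10]. Our use of three temporal layers adapts his cancellation argument for directed graphs [12]. Theorem 3(a) has a precedent in Dvořák's theorem that counts of 2-degenerate graphs determine an undirected graph [13]. Replacing an identity edge by a combination of paths follows the idea of contractors and connectors [14]. All of these results take individual counts as their data. The additional problem here is to separate the counts within a single dynamical observable.

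For that step we use Whitney's theorem [15], whose relevance to Feynman integrals is known [16]. Our bound on cancellations is a parameter count in the spirit of Sontag's bound on the number of experiments needed to identify a model [17].

The polynomial degree needed to distinguish weighted graphs is studied in invariant theory [18]. Hordan, Derksen, Petrache and Dym give a quadratic lower bound and a cubic upper bound [19]. Lemma 4 below is an interpolation bound of this kind, which we prove as a tool. Degree bounds alone give neither of our loop bounds. For the upper bound, the invariants must be visible in the rate. For the lower bound, a fixed loop order already contains polynomials of every degree.

## Materials and Methods

### Derivation of the motif expansion

Integrating along a spanning tree and bounding the remaining edges gives

$$
I_F(|g|)\le\|g\|_1^{v(F)-1}\|g\|_\infty^{\ell(F)}. \tag{4}
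$$

We alternate two identities. For a spike $\xi$ of neuron $j$ at time $s<t$, put $y_\xi=\epsilon W_{ij}g(t-s)$. Taylor's formula reads

$$
r_i(t)=\sum_{|\mathbf m|\le k}\phi^{(|\mathbf m|)}(\lambda)\prod_\xi\frac{y_\xi^{m_\xi}}{m_\xi!}+O\Big(\big(\textstyle\sum_\xi|y_\xi|\big)^{k+1}\Big), \tag{5}
$$

with a deterministic constant in the remainder. For predictable $H$,

$$
\Big\langle\int H\,dN_j\Big\rangle=\Big\langle\int H\,r_j\,ds\Big\rangle. \tag{6}
$$

Start by applying (5) to $r_i(0)$. At each later stage, a term has processed vertices at times $0=t_0>\dots>t_n$, and pending vertices that are summed over distinct spikes before $t_n$. No two spikes are simultaneous. Apply (6) to the latest pending spike, noting that the sum over the earlier ones is predictable. Expand the resulting intensity by (5), keeping at most $M$ edges in total. Each spike selected by (5) either was already pending or becomes pending.

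Every vertex other than the root has an outgoing edge, so the procedure stops after at most $M+1$ stages. It lists each motif with time-ordered vertices once, with a factor $1/m!$ for each bundle of $m$ parallel edges. Summing over time orderings gives the terms of (2).

In a remainder term, continue to apply (6), but use $r_j\le\|\phi\|_\infty$ in place of (5). The result is bounded by a constant times $|\epsilon|^{M+1}\sum_{e(F)=M+1}I_F(|g|)$, which is finite by (4). The same estimate justifies the interchanges of sums and integrals. ∎

### Existence of generic filters

Every edge of a motif lies on a spanning tree. The argument for (4) therefore shows that $I_F$ is $L^1$-continuous on sets bounded in $L^1\cap L^\infty$. Hence a polynomial in the amplitudes that is not identically zero is nonzero at some smooth $g$ with compact support in $(0,\infty)$. Such a filter equals $\alpha*\rho$ for $\rho=(1+\tau\partial_t)^2g$.

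A polynomial that vanishes on a nonempty relatively open subset of a convex cone vanishes on the cone and on its linear span. Thus, in each of our three families, a relation that does not hold identically has a closed nowhere dense zero set. There are countably many relations over $\mathbb K$, so generic filters are dense by Baire's theorem. ∎

### Motifs determined by their delays

For a directed multigraph $F$, let $T(F)$ be the space of edge vectors $(t_a-t_b)_{b\to a}$ obtained by assigning real times to its vertices. Two graphs are *equivalent* if a bijection of their edges carries one space onto the other. A motif is *rigid* if it has no cut vertex and every equivalent motif is isomorphic to it.

Connectivity of motifs always refers to the undirected graph. In a subdivision of a graph, we call the original vertices *branch vertices* and the paths that replace its edges *threads*. A thread may be a single edge.

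**Lemma 1.** *Let $F$ be a motif with at least two sources that is a subdivision of a 3-connected multigraph. Suppose every thread is a directed path, except possibly one that contains the root in its interior and whose ends have no other outgoing edges. Then $F$ is rigid.*

*Proof.* Let $F'$ be an equivalent motif. The nonzero vectors of minimal support in $T(F)^\perp$ are the multiples of signed incidence vectors of cycles. The edge bijection therefore preserves cycles, and preserves their signs up to one overall sign per cycle.

Whitney's theorem [15] states that such a bijection, from a 2-connected graph to a graph without isolated vertices, is induced by a sequence of twists and an isomorphism. A twist separates the graph into two pieces sharing exactly two vertices, and reattaches one piece with those vertices exchanged.

Deleting two vertices of $F$ leaves all remaining branch vertices in one component. One piece of any twist therefore consists of segments of threads. It follows that $F'$ has the same undirected graph as $F$, with edges permuted within threads.

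Give each thread a reference direction, and let $\eta_e=\pm1$ record whether edge $e$ points the same way in $F$ and $F'$. Cycles are unions of threads, so $\eta$ is constant on each cycle. Any two edges share a cycle, so $\eta$ is constant.

The sources of $F$ are branch vertices that meet only directed threads. If $\eta=-1$, they would all be sinks of $F'$, which is impossible. Thus $\eta=1$ and the directed threads are unchanged. The exceptional thread keeps its number of edges in each direction, and each of its sinks is a sink of $F'$. A path with exactly one sink is determined by these two numbers. Hence $F'\cong F$. ∎

**Lemma 2.** *Let $g$ be generic, and let $F_1,\dots,F_k$ be the rigid motifs with $m\ge1$ edges. Their amplitudes at $g$ are algebraically independent over the field $\mathbb K_m^-$ generated by $\mathbb K$ and the amplitudes at $g$ of all other motifs with at most $m$ edges.*

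*Proof.* We first show that if a linear combination of amplitudes vanishes for all filters, so does its part from each equivalence class. By homogeneity, assume that all its motifs have $n$ edges. We can write $I_F(g)=\int g^{\otimes n}d\nu_F$, where $\nu_F$ is a multiple of Lebesgue measure on $T(F)\cap(0,\infty)^n$, symmetrized over the coordinates.

By polarization, the corresponding combination of measures annihilates all products $g_1\otimes\dots\otimes g_n$ of continuous compactly supported functions. It is therefore zero. Lebesgue measures on distinct subspaces are mutually singular, which proves the claim.

Now take a polynomial relation over $\mathbb K_m^-$ and clear denominators. It becomes

$$
\sum_{\mathbf n}b_{\mathbf n}\prod_jI_{F_j}^{\,n_j}=0,
$$

where each $b_{\mathbf n}$ is a polynomial over $\mathbb K$ in the other amplitudes. By genericity, it holds for all filters.

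A product of amplitudes is the amplitude of the motif obtained by gluing the factors at their roots. Equivalence preserves cycles, so it preserves blocks (maximal subgraphs without a cut vertex) and the number of blocks equivalent to each $F_j$. By rigidity, no motif with at most $m$ edges other than $F_j$ has such a block.

Terms with different $\mathbf n$ thus lie in different equivalence classes, and each $b_{\mathbf n}\prod_jI_{F_j}^{n_j}$ vanishes. Amplitudes are positive at positive filters, so genericity gives $I_{F_j}(g)\ne0$. Hence every $b_{\mathbf n}(g)=0$. ∎

### Bounding the number of cancellations

Fix two networks with at most $N$ neurons, and let $L\le\infty$. A *witness* is a rigid motif with at least one edge and with $\ell(F)\le L$, $\Phi_F\ne0$ and $\mu_F\ne\mu'_F$. The case $L=\infty$ refers to the full expansion.

**Lemma 3.** *Let $g$ be generic. Among the orders $m$ for which a witness with $m$ edges exists, at most $2N^2+2N$ give equal coefficients of $\epsilon^m$ in the two $L$-loop approximations.*

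*Proof.* Let $w$ list the entries of $W,c,W',c'$. Let $\mathbb K_m$ be generated by $\mathbb K$ and all amplitudes at $g$ with at most $m$ edges. Write $\kappa_m$ for the transcendence degree of $\mathbb K_m(w)$ over $\mathbb K_m$. These nonnegative integers are nonincreasing, and $\kappa_0\le2N^2+2N$.

Suppose that the coefficients agree at an order $m$ with a witness. Then the $k$ amplitudes of Lemma 2 satisfy a nontrivial affine relation over $\mathbb K_m^-(w)$. Since $\mathbb K_{m-1}\subset\mathbb K_m^-$,

$$
k+\kappa_m=\operatorname{trdeg}\big(\mathbb K_m(w)/\mathbb K_m^-\big)\le\kappa_{m-1}+k-1 .
$$

Each such order therefore lowers $\kappa_m$ by at least one. ∎

### Isolating one weight matrix

**Lemma 4.** *Let $n\ge2$, and let $\Omega$ consist of all relabelings of one or two real $n\times n$ matrices. Some polynomial in the entries, of degree at most $8n^2$, is nonzero at exactly one point of $\Omega$.*

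*Proof.* We build the polynomial as a product. The *survivors* are the points at which the current product is nonzero. We maintain a partition of the indices into cells, such that the survivors are invariant under relabelings within cells. Let $M$ be their number of orbits under those relabelings. Initially there is one cell and $M\le2$.

Let $Q$ be the largest number of values that one entry takes on the survivors. It starts at no more than $2n^2$ and never increases. While $Q>n$, we perform the following round.

Choose an entry $X_{ab}$ with $Q$ values and make $\{a\}$ a cell. There are now at most $nM$ orbits. The *profile* of $X$ is the set of pairs $(D,u)$ such that the value $u$ occurs in row $a$ within cell $D$. Let $\delta$ be the size of the profile minus the number of cells. Profiles are constant on orbits, and we give each orbit weight $1/(1+\delta)$.

We can keep exactly the survivors whose profile omits $(D,u)$ by multiplying by $\prod_{j\in D}(X_{aj}-u)$. We can keep exactly those whose profile contains it by multiplying by $\sum_{j\in D}\chi_j(X_{aj})$, where $\chi_j$ interpolates the indicator of $u$ on the values of $X_{aj}$. Both factors have degree at most $Q$. The round has three steps.

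1. Let $D$ be the cell containing $b$. Each profile has at most $1+\delta$ values in $D$. So, for one of the $Q$ values $u$ of $X_{ab}$, the orbits whose profile contains $(D,u)$ have total weight at most $nM/Q$. Keep these.

2. While the survivors have different profiles, choose a pair on which they disagree and keep the side of smaller weight. After $t$ such steps they share one profile, and hence one value of $\delta$. At most $(1+\delta)2^{-t}nM/Q$ orbits remain.

3. Choose a survivor and keep those with the same row $a$. Each entry of that row has at most $1+\delta$ possible values, so this costs degree at most $n\delta$. Refine the cells by the values in this row, which creates $\delta$ new cells.

The last step does not increase the number of orbits. Indeed, a relabeling within the previous cells that connects two remaining survivors preserves row $a$, and so preserves the refined cells. The new number of orbits thus satisfies $1\le M^+\le(1+\delta)2^{-t}nM/Q$. Using $\log_2x\le x$, the round costs at most

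$$
(1+t)Q+n\delta\le Q\log_2(M/M^+)+2n(1+\delta)+n\delta .
$$

Each round makes a new row constant, so there are at most $n$ rounds. Their values of $\delta$ sum to at most $n$. Since $Q$ is nonincreasing and $\log_2M\ge0$, summation by parts bounds the sum of the first terms by the initial value of $Q\log_2M$, which is at most $2n^2$. All rounds together cost at most $7n^2$.

Once $Q\le n$, repeatedly choose a nonconstant entry and keep its rarest value. If it has $k$ values, this divides the number of survivors by at least $k$ and costs $k-1\le(n-1)\log k/\log n$. Since $|\Omega|\le2\,n!\le n^n$, a further degree $n^2$ leaves one survivor. ∎

### Construction of distinguishing motifs

**Lemma 5.** *Let two strongly connected networks have at most $N$ neurons and different wiring. For every $m\ge180N^2$, some 3-connected motif $F$ with three sources satisfies $m\le e(F)\le m+3$ and $\mu_F\ne\mu'_F$.*

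*Proof.* We may assume that the larger network has exactly $N$ neurons.

*Three layers.* Take $3N$ *positions*, arranged in three ordered layers of size $N$. A *placement* is a map $f$ from positions to the neurons of a network that is injective on each layer. A network with fewer than $N$ neurons has no placements. Define $X(f)_{ab}=W_{f(a)f(b)}$ when $a$ lies in a later layer than $b$, and set all other entries to zero. The matrices arising from one network are relabelings of one another.

No matrix arises from both networks. Otherwise there would be bijections $\pi_1,\pi_2,\pi_3$ with

$$
W_{ij}=W'_{\pi_k(i)\,\pi_l(j)}\qquad(k>l).
$$

The two cases with $k=3$ show that columns $\pi_1(j)$ and $\pi_2(j)$ of $W'$ agree. The case $(k,l)=(2,1)$ then gives $W_{ij}=W'_{\pi_2(i)\pi_2(j)}$, contrary to assumption.

Apply Lemma 4 with $n=3N$, and relabel the variables so that the isolated point is a placement matrix. After exchanging the networks if necessary, it is $X(f^*)$ for a placement in $W$. Set the unused variables to zero. We obtain a polynomial $P$ of degree at most $72N^2$ that is nonzero at $X(f^*)$ and zero at every other placement matrix of either network.

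*Adjusting the degree.* The sum $S$ of squared entries takes at most two values on placement matrices, both positive. For each $j\ge0$, some combination of $S^j$ and $S^{j+1}$ therefore equals one on all of them. Multiply each monomial of $P$ by a suitable such combination. For any $K\ge72N^2$, we can thus arrange that all monomials have degree between $K$ and $K+3$.

*A scaffold.* Choose a neuron $u$ with $c_u>0$ and a neuron $z$ with $W_{uz}\ne0$. For each position $a$, choose walks of nonzero synapses from $z$ to $f^*(a)$ and back, each of length between $1$ and $N$.

Form a graph with an upstream hub, a downstream hub, the positions and a root. Join the upstream hub to each position, and each position to the downstream hub, by internally disjoint directed paths of the chosen lengths. Join the downstream hub to the root. Now replace every vertex except the positions and the root by three copies. Replace every edge by double edges between all copies of its ends. This scaffold has

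$$
e_0\le6N(18N-12)+6\le108N^2
$$

edges. We take $K=m-e_0$.

Let $\omega(f)$ be the count of the scaffold with its positions fixed by $f$. All edges are doubled and the readout is nonnegative, so $\omega(f)\ge0$. Labeling the copies along the chosen walks shows that $\omega(f^*)>0$. Hence

$$
\sum_{\text{placements }f}\omega(f)\,P(X(f)) \tag{7}
$$

is nonzero for $W$ and zero for $W'$.

*Returning to motifs.* Each monomial of $P$ adds edges from earlier to later layers. By inclusion–exclusion, a sum over placements is a fixed linear combination of unrestricted sums in which some positions within layers are identified. Thus (7) is the same linear combination of motif counts for both networks, and one of those counts must differ.

Each of these graphs is acyclic, has one sink and three sources, and has between $m$ and $m+3$ edges. It also has at least three distinct positions, one from each layer. After any two vertices are deleted, a position and a copy of every tripled vertex survive. The surviving copies of the hubs are connected through that position, and every other surviving vertex is connected to one of them. The graph is therefore 3-connected. ∎

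*Proof of Theorem 1.* Take $L=\infty$. The motifs of Lemma 5 are rigid by Lemma 1, and $\Phi_F\ne0$ by assumption. Apply Lemma 5 to $2N^2+2N+1$ consecutive disjoint windows of four orders, starting at $180N^2$. This gives witnesses at that many distinct orders, all at most

$$
188N^2+8N+3\le200N^2 .
$$

By Lemma 3, the coefficients in (2) differ at one of them. Since $\ell(F)\le e(F)$, that coefficient is unchanged by truncation at $L\ge200N^2$ loops. ∎

### Ring networks and identical synapses

*Proof of Theorem 2(a).* Modulo one, $x/p-y/q$ runs through the multiples of $1/(pq)$. The largest off-diagonal weight is therefore $2+\cos\theta$, so the wirings differ. Also $\|B\|\le\sqrt{pq}<N$, so $W^\theta$ is positive definite.

In the count $\mu_F$, fix the ring to which each vertex is assigned. On each edge between rings, choose either the constant 2 or one of the two exponentials in the cosine. Call the latter *phase edges*, and give them signs $\pm1$. The resulting term depends on $\theta$ through $e^{ik\theta}$, where $k$ is the sum of the signs.

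Define *clusters* as the components left after deleting all edges between rings. Let $n_C$ be the number of phase edges meeting cluster $C$, and $k_C$ the sum of their signs. Rotating all labels in $C$ by one step multiplies the summand by $e^{2\pi ik_C/p}$ or $e^{-2\pi ik_C/q}$. The term therefore vanishes unless the ring size $p_C\in\{p,q\}$ divides $k_C$ for every cluster.

The $k_C$ on each ring sum to $k$. A nonzero term that depends on $\theta$ thus has $|k|\ge pq$. In such a term no cluster has $n_C=1$, and every cluster with $n_C>0$ satisfies

$$
\frac{n_C}{2}-1\ge|k_C|\Big(\frac12-\frac1{p_C}\Big).
$$

For $k_C=0$ this follows from $n_C\ge2$. Otherwise it follows from $n_C\ge|k_C|\ge p_C$.

Contract each cluster, keep only the phase edges, and discard isolated vertices. These operations cannot increase the number of independent cycles. Hence

$$
\ell(F)\ge1+\sum_{n_C>0}\Big(\frac{n_C}2-1\Big)\ge1+pq\Big(1-\frac1p-\frac1q\Big)=(p-1)(q-1).
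$$

Every motif with fewer loops has a count independent of $\theta$. ∎

*Proof of Theorem 2(b).* There are at most $2(N!)^3$ placement matrices, with entries $0$ or $1$. Repeatedly keeping the rarer value of a nonconstant entry isolates one of them, with $\deg P\le1+3N\log_2N$.

Since the weights are nonnegative, we can use a thinner scaffold in (7). Take three upstream and three downstream hubs. Connect every position to each of the six hubs by a separate directed path of single edges, with lengths given by the chosen walks. Join the downstream hubs to the root.

The resulting motifs are subdivisions of 3-connected multigraphs with at most $18N+3+\deg P$ edges. They satisfy Lemma 1 and have at most $3N\log_2N+22N$ loops. Appending closed walks through $z$ makes the paths arbitrarily long. Witnesses therefore occur at infinitely many orders, and Lemma 3 applies. ∎

### Quadratic and other polynomial nonlinearities

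*Proof of Theorem 3(a).* Take the motif constructed in Lemma 5 for $m=180N^2$. It has at most $200N^2$ loops, and every vertex of in-degree at least three has two distinct parents. We reduce its in-degrees using *identity edges*, which carry the identity matrix in place of $W$.

Let $a\ne o$ have in-degree at least three. Move two incoming edges with different tails to a new vertex $a'$, and add an identity edge $a'\to a$. This lowers $d(a)$, leaves $a$ with at least two distinct parents, and preserves both the count and the number of loops.

The split also preserves 3-connectivity, as in [20]. Both ends of the new edge have at least three distinct neighbors. A separating set of at most two vertices would therefore still separate the graph after that edge was contracted.

The root has double edges from the three downstream hubs $h_1,h_2,h_3$. Split it four times, creating in order

$$
x_1\leftarrow\{h_1,h_2\},\qquad x\leftarrow\{x_1,h_3\},\qquad y_1\leftarrow\{h_1,h_2\},\qquad y\leftarrow\{y_1,h_3\}.
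$$

The first three splits preserve 3-connectivity. In the undirected graph, the last one subdivides an edge. The root is left with parents $x$ and $y$, which have no other outgoing edges. All in-degrees are now at most two.

Let $\chi$ be the product of the characteristic polynomials of $W$ and $W'$. Invertibility gives $\chi(0)\ne0$. The polynomial $\psi=(1-\chi/\chi(0))^k$ has no terms of degree below $k$, and takes both matrices to the identity. Substitute $\psi$ on every identity edge and expand.

Both counts become the same linear combination of counts of motifs in which each identity edge is replaced by a directed path of length at least $k$. One of these counts must differ between the networks. The corresponding motif is rigid by Lemma 1, has at most $200N^2$ loops, and has $\Phi_F\ne0$. Since $k$ is arbitrary, witnesses occur at infinitely many orders. Lemma 3 applies for every $L\ge200N^2$, including $L=\infty$. ∎

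*Proof of Theorem 3(b).* Let $\phi$ have degree at most $k$ near $\lambda$, with $k\ge1$. Take a central neuron $0$ and outer neurons $1,\dots,k+1$, with uniform readout and weights

$$
W_{0j}=1,\qquad W_{j0}=2+\cos\Big(\theta+\frac{2\pi j}{k+1}\Big).
$$

All other weights are zero. For $0\le\theta\le\pi/(k+1)$ the largest weight is $2+\cos\theta$, so the wirings differ.

In a motif count, fix the vertices assigned to neuron $0$. The term vanishes unless the other vertices are pairwise nonadjacent. Each of them then contributes $\sum_jW_{j0}^{\,d}$, where $d$ is its in-degree. This sum is independent of $\theta$ for $d\le k$, and $\Phi_F=0$ if any in-degree exceeds $k$.

If $\phi$ is affine near $\lambda$, only directed chains contribute, with counts $c^{\mathsf T}W^m\mathbf 1$. The invertible matrices (3) all have row sums $3N$, so these counts agree. ∎
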